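# Global convergence of the mini-batch SIHT algorithm with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch Stochastic Iterative Hard Thresholding (SIHT) algorithm takes a stochastic gradient step and keeps the $s$ largest entries. For general finite sums, existing guarantees match the accuracy of deterministic IHT only by using full gradients or batches that grow with the accuracy. We show that any fixed batch size, including one, is enough once Gaussian noise is added before thresholding.

Under restricted strong convexity, and with the sparsity level $s=O(\kappa^2s^*)$ of deterministic IHT, the noisy algorithm finds the sparse solution with high probability from any starting point. Its running time is polynomial for each fixed condition number $\kappa$. Without the noise, every step-size sequence can fail, even when $\kappa=1$. With a vanishing $\ell_1$ penalty, the time becomes polynomial in all parameters and $s=O(\kappa s^*)$ suffices. For convex objectives without restricted strong convexity, the penalized algorithm attains the optimal trade-off between sparsity and accuracy. These results follow from a descent theorem that assumes no convexity. Its proof shows that noisy hard thresholding nearly preserves a Gibbs measure on the set of sparse vectors.

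## 1 Introduction

The subject of this paper is the sparse finite-sum problem

$$
(\mathrm P):\qquad \min\ f(x):=\frac1N\sum_{i=1}^N f^{(i)}(x)\quad\text{s.t.}\quad x\in C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},
$$

where each $f^{(i)}$ is continuously differentiable. We assume $n\ge 3s$ throughout.

Iterative Hard Thresholding (IHT) is projected gradient descent for (P) [3]. If $f$ has restricted condition number $\kappa$ and $s\ge C\kappa^2s^*$, then IHT does as well as any $s^*$-sparse vector [7]. Each iteration needs the full gradient, whereas large models are trained with mini-batches of a fixed size. Damadi and Shen [4] therefore asked what can be proved when the batch size is held fixed.

Decreasing the step size, the usual remedy for gradient noise, does not work here. Small steps cannot displace an entry of the current support. In addition, the choice of an entering coordinate depends on the ranking of the entries of the stochastic gradient, and this ranking does not improve as the step shrinks.

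We show that adding more noise removes both obstacles. In Algorithm 1, small entries diffuse to zero and are replaced by almost uniformly random coordinates. The gradient then determines which of them survive. The algorithm carries only its $s$-sparse iterate from one step to the next.

> **Algorithm 1** (mini-batch SIHT with Gaussian noise)
>
> **Require:** $x^0\in C_s$, a batch size $1\le S_B\le N$, step sizes $\gamma_k>0$, temperatures $T_k\ge0$.
>
> **For** $k=0,1,\dots$
> 1. Draw a uniformly random subset $\mathcal B^k\subseteq\{1,\dots,N\}$ of size $S_B$.
> 2. Set $g^k=S_B^{-1}\sum_{i\in\mathcal B^k}\nabla f^{(i)}(x^k)$ and draw an independent $\xi^k\sim\mathcal N(0,I_n)$.
> 3. Set $x^{k+1}=H_s\big(x^k-\gamma_kg^k+\sqrt{2\gamma_kT_k}\,\xi^k\big)$.

### Summary of Contributions

The first three results hold for every fixed batch size.

- We prove a descent theorem for nonconvex $f$. If every point above some level can be improved by changing or exchanging one coordinate, the algorithm descends to about that level. The time is polynomial apart from a factor exponential in the barrier of a *single* exchange (Theorem 1).
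- Under restricted strong convexity with $s\ge C\kappa^2s^*$, the algorithm reaches distance $O(\sqrt s\,\|\nabla f(x^*)\|_\infty/\mu)$ from any $s^*$-sparse $x^*$. This error contains no variance term. If $\nabla f(x^*)=0$, the iterates converge to $x^*$ with high probability (Theorem 2).
- For convex $f$ with minimizer $x^*$, a vanishing penalty gives accuracy $\varepsilon$ in fully polynomial time. It suffices that $s\ge CL\|x^*\|_1^2/\varepsilon$ or, under restricted strong convexity, that $s\ge C\kappa\|x^*\|_0$ (Theorem 3).
- With $T_k=0$ and any $S_B<N$, no choice of step sizes gives the conclusion of Theorem 2 (Claim 1).

## 2 Related work

StoIHT [10] and the stochastic IHT of [11] use a fixed batch size, and their error bounds contain a term from the gradient noise that does not vanish. SVRG-HT [8] removes this term using periodic full gradients. HSG-HT [20] uses growing batches, and SCSG-HT [9] uses large outer batches. The convergence statement of [4] concerns the objective values and does not identify their limit. It assumes a growth condition that forces every $\nabla_jf^{(i)}$ to vanish wherever $\nabla_jf$ does. We know of no earlier guarantee for a fixed-batch SIHT recursion that removes the variance term for general finite sums.

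Gaussian noise has been added to IHT for privacy [16], where it is analyzed as a source of error. The closest idea to ours is Deep Rewiring [2]. That method combines Langevin noise and an $\ell_1$ penalty with an explicit rule for reactivating random connections. Its authors identify a stationary distribution but give no bound on optimization time.

Our proofs borrow several tools. Hitting times of Langevin algorithms on convex domains were studied in [19], and change-of-measure comparisons in [12]. The fact that injected noise masks batch noise is used in [5]. The square-root tilt in (4) is a locally balanced proposal [18], and Lemma 5 is a canonical path argument [6]. The motion of one entry resembles Walsh's Brownian motion [15]. The penalty schedule follows the homotopy idea of [17]. The two sparsity levels in Theorem 3 were obtained with exact gradients in [13] and [1]. The new step is the analysis of the irreversible chain generated by $H_s$ near the points where its support changes.

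## 3 Definitions

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Definition 1 (RSS and RSC).** Let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The function $f$ is *$L$-restricted strongly smooth* ($L$-RSS) if $|D_f(y,x)|\le\frac L2\|y-x\|^2$ for all $x,y\in C_{3s}$. It is *$\mu$-restricted strongly convex* ($\mu$-RSC) if $D_f(y,x)\ge\frac\mu2\|y-x\|^2$ for all such $x,y$. We put $\kappa=L/\mu$.

The restriction of an $L$-RSS function to any $3s$ coordinates has an $L$-Lipschitz gradient. In particular,

$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|\qquad(x,y\in C_s).\tag{1}$$

**Definition 2 (The HT operator).** $H_s$ keeps $s$ entries of largest modulus and discards the others. Ties are broken arbitrarily.

**Definition 3 (Exchange).** Let $\|x\|_0=s$, $i\in\operatorname{supp}x$ and $y=x-x_ie_i$. An *exchange* moves $x$ to $x'=y+ve_j$, where $v\in\mathbb R$ and $j\notin\operatorname{supp}y$. Its *path* is the segment $[x,x']$ if $j=i$, and $[x,y]\cup[y,x']$ otherwise. Its *gain* is $f(x)-f(x')$. Its *barrier* is the maximum of $f-f(x)$ along the path.

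**Definition 4 (Slots).** A *state* $z=(u,\ell)$ consists of values $u\in\mathbb R^s$ and distinct labels $\ell_1,\dots,\ell_s\in\{1,\dots,n\}$. It represents $x=\sum_iu_ie_{\ell_i}$, and we write $f(z)=f(x)$. Likewise $z'=(u',\ell')$ represents $x'$. The measure $dz$ is Lebesgue measure times counting measure.

We view Algorithm 1 as a chain on states. A kept coordinate stays in its slot. Entering coordinates, in order of decreasing modulus, fill the vacated slots in increasing order, and those slots are said to be *replaced*. For $I\subseteq\{1,\dots,s\}$, let $A_I$ be the Markov matrix that gives the slots in $I$ uniformly random distinct labels not currently in use. This matrix is symmetric, hence doubly stochastic.

## 4 Results

The first subsection treats a fixed temperature and ends with the descent theorem. The second lowers the temperature in stages. All proofs are in the Appendix.

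### 4.1 Stochastic results for the noisy Hard Thresholding operator

The substitution $x=\alpha\tilde x$ turns Algorithm 1 at temperature $T$ into the same algorithm for $f(\alpha\tilde x)/T$, with temperature $1$ and step $\gamma T/\alpha^2$. We therefore take $T=1$ and a constant step $\gamma$. Let $d_H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be the Hellinger distance. We first remove the batch noise.

**Lemma 1.** *If $\|\nabla f^{(i)}(x)\|\le G$ for all $i$ and $2\gamma G^2\le1$, then the laws of one mini-batch step and one full-gradient step from $x$ satisfy $d_H^2\le4\gamma^2G^4$.*

Next consider a *block* of $m$ steps with no gradient, and put $h=m\gamma$. Let $\varphi$ be the $\mathcal N(0,2h)$ density, and set

$$\varphi_1(v,v')=\varphi(|v|+|v'|),\qquad\varphi_0(v,v')=\varphi(v-v')-\varphi_1(v,v').$$

These are the transition densities of a Brownian motion that does, or does not, hit zero.

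**Lemma 2.** *Let $P_0$ be the $m$-step kernel of $x\mapsto H_s(x+\sqrt{2\gamma}\,\xi)$. There is a kernel*

$$w(z,z')=\sum_{I\subseteq\{1,\dots,s\}}\Pi_{I,|u|,|u'|}(\ell,\ell')\prod_{i\in I}\varphi_1(u_i,u_i')\prod_{i\notin I}\varphi_0(u_i,u_i')\tag{2}$$

*such that $\|P_0(z,\cdot)-w(z,\cdot)\|_1\le Cn^2m^{-1/5}$ for all $z$. Here $|u|$ is the vector of moduli, and each $\Pi_{I,|u|,|u'|}$ is a mixture of products $A_{I_1}\cdots A_{I_m}$ with $\bigcup_kI_k=I$.*

The kernel $w$ need not be symmetric, but it shares the following properties with its transpose.

**Corollary 1.** *Both $w$ and its transpose are Markov kernels. Under either one, started at $z$:*

1. *$u'\sim\mathcal N(u,2hI_s)$ and $\mathbb Ex'=x$;*
2. *$\mathbb P(\|x'-x\|>s\rho)\le2se^{-\rho^2/4h}$ for all $\rho>0$;*
3. *the terms of (2) with $i\in I$ have total mass at most $e^{-u_i^2/4h}$.*

The rest of this subsection uses the following hypothesis, in which $C_0$ is a large absolute constant.

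**Hypothesis (H).** Let $K\ge\max(n,C_0)$, $\beta\ge0$, $a<b$ and $\omega=C_0(s\log K+\beta)$. Let $\mathcal D=\{x\in C_s:f(x)\le b+\omega\}$.

- The function $f$ is $K$-RSS, and $\mathcal D$ has diameter at most $K$.
- On $\mathcal D$ we have $\|\nabla f\|\le K$ and $\|\nabla f^{(i)}\|\le G$ for all $i$.
- Every $x\in\mathcal D$ with $\|x\|_0=s$ and $f(x)>a$ has an exchange with barrier at most $\beta$ and gain at least $C_0\log K$.

We also write $\mathcal D$ for the corresponding set of states. For large absolute integers $C_1,C_2$, put

$$t=\lceil K^{C_1}e^\beta\rceil,\quad h=t^{-C_2},\quad r=h^{2/5},\quad m=\lceil h^{-10}(1+G^4)\rceil,\quad\gamma=\frac hm,\quad J=\frac th.\tag{3}$$

We restore the gradient by tilting $w$. For $z\in\mathcal D$, define

$$\tau(z,z')=e^{-(f(z')-f(z))/2}\,\mathbf 1\{\|x'-x\|\le r\},\qquad q(z,z')=\frac{w(z,z')\tau(z,z')}{Z(z)},\tag{4}$$

where $Z(z)=\int w(z,z')\tau(z,z')\,dz'$.

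**Lemma 3.** *Let $P$ be the $m$-step kernel of the full-gradient algorithm. Then $d_H(P(z,\cdot),q(z,\cdot))^2\le K^Ch^{8/5}$ for all $z\in\mathcal D$.*

We compensate for the asymmetry of $w$ by occasionally killing the chain. On $\mathcal D$, put

$$Z^*(z)=\int w(z',z)\tau(z,z')\,dz',\qquad\hat q(z,z')=q(z,z')\min\Big\{1,\frac{Z(z')}{Z^*(z')}\Big\},\qquad\pi=e^{-f}Z.$$

Thus $\hat q$ describes the $q$-chain killed on leaving $\mathcal D$ and subject to an extra killing, which we call *thinning*.

**Lemma 4.** *We have $\pi\hat q\le\pi$, and thinning occurs within $J$ steps with probability at most $K^{-2}$. Let $\omega_0=Cs\log K+\log J$, with $C$ large enough. If $f(z^0)\le b$, then the $q$-chain from $z^0$ satisfies $f\le f(z^0)+\omega_0$ for $J$ steps with probability at least $1-3K^{-2}$.*

So the chain cannot climb far. The next inequality forces it to descend.

**Lemma 5.** *Let $U=\{z:a<f(z)\le b+\omega_0\}$. Every $F\in L^2(\pi)$ that vanishes outside $U$ satisfies*

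$$\langle F,F-\hat qF\rangle_\pi\ge K^{-C}e^{-\beta}h\,\|F\|_\pi^2 .$$

These lemmas combine into the descent theorem.

**Theorem 1.** *Assume (H). Run Algorithm 1 with any batch size, with $T=1$ and the step $\gamma$ of (3), for*

$$k^*=Jm\le(Ke^\beta)^{C}(1+G^4)$$

*iterations from any $x^0\in C_s$ with $f(x^0)\le b$. With probability at least $1-1/K$, all iterates lie in $\mathcal D$ and $f(x^{k^*})\le a+\omega$.*

A descent may require many particular coordinates to enter, one after another. Theorem 1 does not pay a factor $n$ for each of them.

### 4.2 Convergence results for a fixed mini-batch size

We begin by showing that the noise cannot be omitted.

**Claim 1.** *For every $N\ge2$ there is a finite sum with $f(x)=\frac12\|x-e_1\|^2$ having the following property. If $x^0=0$, $T_k=0$ and $S_B<N$, then $f(x^k)\ge\frac12$ for all $k$, for all step sizes and all draws of the batches.*

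A *schedule* is a deterministic sequence of stages, each with a constant step size and temperature.

**Theorem 2.** *Let $f$ be $L$-RSS and $\mu$-RSC. Let $\|x^*\|_0\le s^*$, where $s^*\ge1$ and $s\ge C\kappa^2s^*$. Let $x^0\in C_s$, $\delta\in(0,1)$, and $E_0>0$ with $f(x^0)-f(x^*)\le E_0$. Let $G$ bound all $\|\nabla f^{(i)}\|$ on the compact set $\{x\in C_s:f(x)\le f(x^*)+2E_0\}$, and put $E_p=2^{-p}E_0$.*

*There is a schedule, depending only on $n,s,L,\mu,E_0,G,\delta$, whose stage $p\ge0$ has at most*

$$\Big(\frac{n(p+2)}\delta\Big)^{C\kappa^2}\Big(1+\frac{G^2}{\mu E_p}\Big)^2$$

*iterations, with the following property. For any fixed batch size, with probability at least $1-\delta$, every iterate $x$ of every stage $p$ with $E_p\ge s\|\nabla f(x^*)\|_\infty^2/\mu$ satisfies*

$$f(x)-f(x^*)\le2E_p,\qquad\|x-x^*\|^2\le16E_p/\mu.$$

*In particular, if $\nabla f(x^*)=0$, then $x^k\to x^*$ with probability at least $1-\delta$.*

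The individual functions need not be convex, and their gradients need not vanish at $x^*$. The exponent $\kappa^2$ comes from the barrier for removing a coordinate. A small penalty eliminates that barrier. By the *penalized algorithm* we mean Algorithm 1 applied to the functions

$$f^{(i)}(x)+\lambda\sum_{j=1}^n\Big(\sqrt{x_j^2+\eta^2}-\eta\Big),$$

where $\lambda$ and $\eta$ are set by the schedule.

**Theorem 3.** *Let $f$ be convex and $L$-RSS, let $x^*$ minimize $f$ over $\mathbb R^n$, and let $\varepsilon>0$, $\delta\in(0,1)$. Assume one of the following:*

1. *$s\ge CL\|x^*\|_1^2/\varepsilon$;*
2. *$f$ is $\mu$-RSC and $s\ge C\kappa\|x^*\|_0$.*

*Let $M$ bound $n$, $L$, $1/L$, $\|x^*\|_1$, $f(0)-f(x^*)$, $1/\varepsilon$ and $1/\delta$. Let $G$ bound all $\|\nabla f^{(i)}\|$ on $\{x\in C_s:\|x\|_1\le2M^2\}$.*

*There is a schedule of total length $k\le(M(1+G))^C$, depending only on $s,L,\varepsilon,M,G$, with the following property. For any fixed batch size, the penalized algorithm started at $0$ satisfies $f(x^k)\le f(x^*)+\varepsilon$ with probability at least $1-\delta$.*

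**Remark 1.** In the first case $x^*$ may be dense, and the sparsity level is optimal up to a constant. To see this, let $f=\frac L2\|x-x^*\|^2$, where $x^*$ has $2s$ equal nonzero entries. Every point of $C_s$ then has error at least $L\|x^*\|_1^2/(8s)$.

**Remark 2.** Our exponents are large, and the bounds do not compete in speed with methods that accumulate large batches. Some polynomial dependence on $n$ is to be expected, in view of the lower bounds for streaming regression with little memory [14].

## 5 Conclusion

With Gaussian noise, SIHT at any fixed batch size reaches an accuracy that previously required full gradients or large batches. The reason is that the thresholded chain nearly preserves a Gibbs measure across supports, so the progress made by rare exchanges accumulates. Our guarantees hold with any prescribed probability below one. We do not know whether the unpenalized algorithm has a running time polynomial in $\kappa$.

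## Appendix: Proofs

### A.1 Conventions and two tools

Under (H), $X\lesssim Y$ means $X\le K^CY$ with $C$ independent of $C_0,C_1,C_2$. We choose $C_1$ first, then $C_2$, then $C_0$. In particular we may assume $\omega\ge\omega_0+\beta+2$. A quantity is *negligible* if it is at most $h^{10}$. For large $C_2$, this covers all tails of the form $K^Ch^{-C}\exp(-K^{-C}h^{-1/10})$.

**Comparing chains.** We use $d_H(\nu,\nu')^2\le\|\nu-\nu'\|_1$ for finite measures, and $d_{TV}^2\le d_H^2\le\mathrm{KL}\le\chi^2$ for probability measures. Suppose two kernels satisfy $d_H^2\le\eta$ at every state of some set. Start both chains at the same state and stop them on leaving the set. The Hellinger affinity of their $k$-step paths is at least $(1-\eta/2)^k$, so

$$d_{TV}(\text{path laws})\le\sqrt{k\eta}.\tag{5}$$

**Displacement.** Let $x^0\in C_s$ and $x^{k+1}=H_s(x^k+d^k)$. If all partial sums of $d^0,\dots,d^{k-1}$ have sup norm at most $B$, then

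$$\|x^k-x^0\|_\infty\le5B.\tag{6}$$

Indeed, at most $s$ entries of $x^l+d^l$ exceed $\|d^l\|_\infty$ in modulus, so every discarded entry has modulus at most $\|d^l\|_\infty\le2B$. A coordinate that is never discarded moves by at most $B$. For any other coordinate, the first discard gives $|x^0_j|\le3B$ and the last gives $|x^k_j|\le2B$.

### A.2 Proof of Lemma 1

Before thresholding, the two laws are a mixture of the Gaussians $\mathcal N(x-\gamma g,2\gamma I)$ and the single Gaussian $\mathcal N(x-\gamma\nabla f(x),2\gamma I)$. Their $\chi^2$ divergence is $\mathbb Ee^X-1$, where

$$X=\tfrac\gamma2\langle g-\nabla f(x),\,g'-\nabla f(x)\rangle$$

and $g,g'$ are independent mini-batch gradients. We have $\mathbb EX=0$ and $|X|\le2\gamma G^2\le1$. Hence $\mathbb Ee^X-1\le\mathbb EX^2\le4\gamma^2G^4$. Thresholding cannot increase the divergence. ∎

### A.3 Proof of Lemma 2

Rescale so that $\sqrt{2\gamma}=1$. We may assume that $m$ exceeds a large constant.

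**Reduction to magnitudes.** Put $R_i^k=|u_i^k|$ and $\zeta_i^k=\operatorname{sgn}(u_i^k)\,\xi^k_{\ell_i^k}$, with $\operatorname{sgn}0=1$. The $\zeta_i^k$ are independent standard Gaussians. Say that slot $i$ *crosses* at step $k$ if $R_i^k+\zeta_i^k<0$.

The new magnitudes, the crossings and the set of replaced slots are determined by $R^k$, $\zeta^k$ and the ordered moduli of the noise outside the slots. The labels and signs of the entering coordinates are uniform and independent of these data.

Define the *record* of the block to consist of the set $I$ of slots ever replaced, the final magnitudes, and the parity of the number of crossings of each slot outside $I$. Given the record, the final signs in $I$ are uniform and independent of one another and of the labels. The labels move by a mixture $\Pi$ of the stated form, which depends only on $|u|$ and the record. Where this mixture is undefined, take $\Pi=A_I$.

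By the reflection principle, (2) is obtained in the same way from the record of $s$ independent Brownian motions run for time $m$. In that record, $I$ is the set of motions that hit zero, and all parities are even. It therefore suffices to compare the laws of the two records.

**Coupling.** Let $V_i$ be Brownian motions started at $|u_i|$ with unit-time increments $\zeta_i^k$. Let

$$\bar V_i(k)=V_i(k)+\sup_{l\le k}(-V_i(l))_+$$

be their reflections at zero. Put $\theta=C\sqrt{\log(nm)}$. Except with probability $1/m$, all noise entries have modulus at most $\theta$, and every $V_i$ oscillates by at most $\theta$ on each interval $[k,k+1]$.

On this event, $R_i^k-V_i(k)$ starts at zero and is nondecreasing. It increases only at a crossing or a replacement. After either, $R_i^k\le\theta$, and the increase is at most $2\theta$. Consequently, both $R_i^k-V_i(k)$ and $\bar V_i(k)-V_i(k)$ lie between $\max_{l\in\{0,\dots,k\}}(-V_i(l))_+$ and that number plus $\theta$. Thus

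$$|R_i^k-\bar V_i(k)|\le\theta.$$

**Replaced slots.** Let $m_1=\lceil\sqrt m\rceil$, $m'=m-m_1$ and $k_0=\lceil4\log m\rceil$. If $\min_{[0,m']}V_i>\theta$, slot $i$ neither crosses nor is replaced by time $m'$. If this minimum is below $-(2k_0+1)\theta$, the slot is replaced or crosses at least $k_0$ times.

Given the past and a crossing, $|R_i^k+\zeta_i^k|$ is below the median of $|\mathcal N(0,1)|$ with probability at least $1/2$, by log-concavity of the Gaussian tail. Independently, at least $s$ of the $n-s\ge2s$ outside entries exceed that median in modulus with probability at least $1/2$. So each crossing is a replacement with conditional probability at least $1/4$. The probability of $k_0$ crossings without a replacement is therefore at most $(3/4)^{k_0}\le1/m$.

The minimum of $V_i$ has density at most $1/\sqrt{m'}$. Hence the sets $I$ and the parities of the two models agree at time $m'$, except with probability $Csk_0\theta/\sqrt m$.

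**Final magnitudes.** Except with probability $Cs\theta\sqrt{m_1/m}$, all $\bar V_i(m')$ exceed $4\theta\sqrt{m_1}$. In that case, except with probability $C/m$, neither model has any further replacement, crossing or zero. Up to this error, the final magnitudes in the two models are conditionally Gaussian with variance $m_1$, and their means differ by at most $\theta$ in each slot. These Gaussians are at total variation distance at most $s\theta/\sqrt{m_1}$.

The errors sum to at most $Cs\theta(k_0m^{-1/2}+m^{-1/4})\le Cn^2m^{-1/5}$. ∎

### A.4 Proof of Corollary 1

Each $\Pi$ is doubly stochastic and fixes the labels outside $I$. Both $\varphi_0$ and $\varphi_1$ are symmetric. The following argument therefore applies equally to $w$ and to its transpose.

Summing (2) over labels gives $\prod_i\varphi(u_i-u_i')$. A term with $i\in I$ is even in $u_i'$, so it contributes nothing to $\mathbb E[u_i'e_{\ell_i'}]$. The other terms contribute

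$$e_{\ell_i}\int v\,\varphi_0(u_i,v)\,dv=u_ie_{\ell_i}.$$

This proves part 1. Next,

$$\|x'-x\|\le\sum_{i\notin I}|u_i'-u_i|+\sum_{i\in I}(|u_i|+|u_i'|).$$

For each $i$, each of the two possible summands occurs and exceeds $\rho$ with probability at most $2\int_\rho^\infty\varphi\le e^{-\rho^2/4h}$. This proves part 2. Part 3 follows from $\int\varphi_1(u_i,v)\,dv=2\int_{|u_i|}^\infty\varphi$. ∎

### A.5 Proof of Lemma 3

Put $g=\nabla f(x)$. If $\|x'-x\|\le r$, then $\tau\in[\frac12,2]$, and RSS gives

$$\big|\tau(z,z')-1+\tfrac12\langle g,x'-x\rangle\big|\lesssim r^2.\tag{7}$$

By Corollary 1, it follows that on $\mathcal D$

$$|Z-1|\lesssim r^2,\qquad|Z^*-1|\lesssim r^2,\qquad\|\tau/Z-1\|_{L^2(w(z,\cdot))}\lesssim\sqrt h.\tag{8}$$

Let $P_g$ be the block kernel with the gradient frozen at $g$. The chain rule for relative entropy, together with (1) and (6), gives

$$\mathrm{KL}(P_g\,\|\,P)\le\frac\gamma4\sum_{k<m}\mathbb E\|\nabla f(x^k)-g\|^2\lesssim h^2.$$

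Now work with the chain that has no gradient, and let $Y=\sqrt{2\gamma}\sum_{k<m}\xi^k$. The density of $P_g$ with respect to $P_0$ is

$$\Lambda(z')=\mathbb E\big[e^{-\langle g,Y\rangle/2-h\|g\|^2/4}\,\big|\,z'\big].$$

It differs from $1-\frac12\langle g,\mathbb E[Y\mid z']\rangle$ by $\lesssim h$ in $L^2(P_0)$.

We compute $\mathbb E[Y\mid z']$ by a sign symmetry. If coordinate $j$ always occupies a slot, then $Y_j=x_j'-x_j$. Otherwise, let $k_1\le k_2$ be the first and last times in $\{0,\dots,m\}$ at which it has no slot. Then

$$Y_j-(x_j'-x_j)=\Big(x_j+\sqrt{2\gamma}\sum_{k<k_1}\xi_j^k\Big)+\sqrt{2\gamma}\sum_{k_1\le k<k_2}\xi_j^k .$$

The bracket is zero or a discarded entry, so its modulus is at most $\sqrt{2\gamma}\max_k\|\xi^k\|_\infty$. Negating $\xi_j^k$ for $k_1\le k<k_2$ preserves all magnitudes, the times $k_1,k_2$ and the endpoint $z'$. This map is a measure-preserving involution, and it negates the last sum. That sum therefore has conditional mean zero given $z'$. We obtain

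$$\|\mathbb E[Y\mid z']-(x'-x)\|_{L^2}\lesssim\sqrt{\gamma\log m}\lesssim h.$$

By (6), $P_g(\|x'-x\|>r)$ is negligible. With (7), this gives $d_H(P_g,\tau P_0)^2\lesssim r^4$. Lemma 2 gives $d_H(\tau P_0,\tau w)^2\lesssim m^{-1/5}\le h^2$. Finally, $d_H(\tau w,q)^2=(\sqrt Z-1)^2\lesssim r^4$. Since $r^4=h^{8/5}$, the triangle inequality completes the proof. ∎

### A.6 Proof of Lemma 4

**Sub-invariance.** By (4),

$$\pi(z)q(z,z')=e^{-f(z')}w(z,z')\tau(z',z).$$

The integral of this over $z\in\mathcal D$ is at most $e^{-f(z')}Z^*(z')$. Hence $\pi\hat q\le\pi$.

**Thinning.** Call $z$ *shallow* if $\min_i|u_i|\le r$. The term $I=\emptyset$ of (2) is symmetric. By Corollary 1, the probability of thinning on arrival at a state that is not shallow is therefore negligible. At a shallow state it is $\lesssim r^2$, by (8).

To count shallow visits, let $\Psi(z)=\sum_i\sqrt{u_i^2+r^2}$. Each summand is convex and $1$-Lipschitz, with second derivative at least $c/r$ on $[-2r,2r]$. Corollary 1, (8) and the Cauchy–Schwarz inequality give

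$$\mathbb E_q\Psi(z')-\Psi(z)\ge c\,\frac hr\,\mathbf 1\{z\text{ is shallow}\}-K^Ch.$$

Since $|\Psi-\|x\|_1|\le sr$, the function $\Psi$ varies by $\lesssim1$ up to the exit from $\mathcal D$. Summing shows that the expected number of shallow visits is $\lesssim tr/h$. The total probability of thinning is thus $\lesssim tr^3/h=th^{1/5}$, which is at most $K^{-2}$ for large $C_2$.

**A bounded initial density.** Let $J_0=\lceil K^{-C_3}/h\rceil\le J/2$ and $h_0=J_0h$, where $C_3$ is a large constant fixed before $C_1$. Under $w$, the vector $x$ is a martingale whose increments have second moment $\lesssim h$. By Doob's inequality, it stays within $K^{-2}$ of $x^0$ for $J_0$ steps, except with probability $\lesssim h_0$. On that event $f\le f(z^0)+1$. After $J_0$ steps, the $w$-chain has density at most $h_0^{-s/2}$, because $u$ is Gaussian.

By (8), $d_H(q,w)^2\lesssim h$, so (5) couples the two chains for $J_0$ steps with error $\lesssim\sqrt{h_0}$. Hence, outside an event of probability at most $K^{-2}$, the $q$-chain has $f\le f(z^0)+1$ up to time $J_0$, and its sub-probability law $\nu$ at that time satisfies

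$$\nu\le K^{Cs}e^{f(z^0)}\pi.\tag{9}$$

**No climbing.** By sub-invariance, (9) also holds for every $\nu\hat q^k$. The volume of $\mathcal D$ is at most $(nK)^s$. Therefore

$$\sum_{k<J}\nu\hat q^k\{f>f(z^0)+\omega_0\}\le JK^{Cs}e^{-\omega_0}\le K^{-2}.$$

One step of $q$ changes $f$ by less than $1$, so the first state above $f(z^0)+\omega_0$ would still lie in $\mathcal D$. Adding the three failure probabilities proves the lemma. ∎

### A.7 Proof of Lemma 5

Define

$$\Theta(z,z')=e^{-f(z)}(F(z)-F(z'))^2\,\mathbf 1\{z,z'\in\mathcal D,\ \|x-x'\|\le r\}.$$

Since $\hat q1\le1$ and $\pi\hat q\le\pi$,

$$\langle F,F-\hat qF\rangle_\pi\ge\frac12\iint\pi(z)\hat q(z,z')(F(z)-F(z'))^2\ge c\iint w\,\Theta.\tag{10}$$

**Steering one slot.** Divide $\mathbb R$ into *cells* $[k\sqrt h,(k+1)\sqrt h)$. For a slot $i$ and adjacent cells $\mathsf c,\mathsf c'$, put

$$Q(z,z')=\frac{\mathbf 1\{u_i\in\mathsf c,\ u_i'\in\mathsf c'\}}{\sqrt h\,\varphi(u_i-u_i')}\,w(z,z').$$

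Then $Q\le10w$, term by term in (2). Moreover,

$$\int Q\,dz'=\mathbf 1\{u_i\in\mathsf c\},\qquad\int Q\,dz=\mathbf 1\{u_i'\in\mathsf c'\}.\tag{11}$$

Under $Q$, the other slot values take independent $\mathcal N(0,2h)$ steps.

A *plan* consists of a slot, a first cell, a last cell, and one of two routes between them. The *direct* route is monotone. The *indirect* route goes monotonically to zero, crosses zero two or three times as the final sign requires, and continues monotonically to the last cell. Executing a plan means applying the corresponding kernels $Q$ in turn.

We allow only plans with at most $3K/\sqrt h$ steps whose first and last cells contain a slot value of some state in $\mathcal D$. These values lie in $n$ intervals of length $K$, so there are $\lesssim h^{-1/2}$ choices for each of the two cells.

**Realizing an exchange.** For almost every $z\in U$, all slot values are nonzero. Take the exchange provided by (H), from $x$ to $y+ve_j$, and let $i$ be the slot that it changes. Its path lies in $\mathcal D$ and has length at most $2K$. Moving within $C_s$ by at most $1/(2K)$ from a point of the path changes $f$ by at most $1$.

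Choose any of the $\gtrsim h^{-1/2}$ last cells contained in $[v-\frac1{4K},v+\frac1{4K}]$. Use the direct route if $j=\ell_i$ and that route stays at distance at least $2r$ from zero. Otherwise use the indirect route. By Corollary 1 and Gaussian tail bounds, the following hold except with negligible probability:

- each step has $\|x'-x\|\le r$ and replaces only slots of magnitude at most $r$;
- each slot value other than $u_i$ stays within $h^{1/5}$ of its initial value.

The second statement holds because the total variance of such a value is $\lesssim\sqrt h$. On this event, the other slots together represent a vector within $\lesssim h^{1/5}$ of $y$. If slot $i$ also ends with label $j$, then the trajectory stays within $1/(2K)$ of the exchange path and ends that close to $y+ve_j$.

On the direct route, the label is retained on the same event. For the indirect route, note that the values, the sets $I$ and the products in the mixtures $\Pi$ can all be drawn without looking at the labels. Condition on them. Since $\varphi_0$ vanishes when the sign changes, slot $i$ is replaced at least twice. Just before its last replacement, any slot that holds $j$ must therefore have received it in that slot's latest replacement. This has total probability at most $s/(n-s)\le\frac12$. If $j$ is unused, slot $i$ receives it with probability $1/(n-s)$.

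Thus each chosen plan, with probability at least $1/(4n)$, produces a trajectory $z=z_0,z_1,\dots,z_{\rm end}$ in $\mathcal D$ with steps of length at most $r$ and with

$$f(z_k)\le f(z)+\beta+1,\qquad f(z_{\rm end})\le f(z)-C_0\log K+1.$$

The Cauchy–Schwarz inequality along this trajectory yields

$$e^{-f(z)}F(z)^2\lesssim\mathbb E\Big[K^{-C_0}e^{-f(z_{\rm end})}F(z_{\rm end})^2+e^\beta h^{-1/2}\sum_k\Theta(z_k,z_{k+1})\Big].\tag{12}$$

**Summing.** Sum (12) over the chosen plans, enlarge the right side to all allowed plans, and integrate over $z$. By (11), the resulting density of $z_k$ under any one plan is at most the indicator that the steered slot lies in the $k$-th cell of the plan.

In the first term, summing over last cells gives at most $\int e^{-f}F^2$, and the remaining choices number $\lesssim h^{-1/2}$. In the second term, a plan uses each ordered pair of cells at most twice, so its sum over $k$ contributes at most $20\iint w\Theta$. There are $\lesssim h^{-1}$ plans. Therefore

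$$h^{-1/2}\int e^{-f}F^2\ \lesssim\ K^{-C_0}h^{-1/2}\int e^{-f}F^2+e^\beta h^{-3/2}\iint w\,\Theta .$$

For large $C_0$, the first term on the right is absorbed by the left side. Now apply (8) and (10). ∎

### A.8 Proof of Theorem 1

Let $\hat q_U$ be the restriction of $\hat q$ to $U$, and let $\sigma=K^{-C}e^{-\beta}h$ be the constant in Lemma 5. Differentiating the squared norm shows that $e^{-v(\mathrm{Id}-\hat q_U)}$ has norm at most $e^{-\sigma v}$ on $L^2(U,\pi)$.

Let $\nu$ be the measure in (9), restricted to $U$, and put $J'=J-J_0$. The survival probability $\nu\hat q_U^k1$ is nonincreasing in $k$. A Poisson variable of mean $J'/2$ is at most $J'$ with probability at least $1/2$. Hence

$$\nu\hat q_U^{J'}1\le2\,\nu e^{-(J'/2)(\mathrm{Id}-\hat q_U)}1\le2e^{-\sigma J/4}\Big\|\frac{d\nu}{d\pi}\Big\|_\pi\pi(U)^{1/2}.$$

The function $f$ varies by $\lesssim1$ on $\mathcal D$. By (9), the right side is thus at most $\exp(K^C-K^{-C}e^{-\beta}t)$, which is at most $K^{-2}$ for large $C_1$.

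Together with Lemma 4, this shows that the $q$-chain stays below $b+\omega_0$ and reaches $\{f\le a\}$ within $J$ steps, except with probability $CK^{-2}$. Applying Lemma 4 again from the hitting time gives $f\le a+\omega_0$ at step $J$, with a failure probability of the same order.

By Lemma 3 and (5), these conclusions hold for the full-gradient algorithm at the ends of its blocks, with an additional error $\lesssim(th^{3/5})^{1/2}$. Within a block, (1) and (6), applied up to the first exit from the ball of radius $r$, show that such an exit has negligible probability. So all intermediate iterates lie in $\mathcal D$ as well.

Finally, Lemma 1 and (5) transfer the result to any batch size, with an error of at most $(4t\gamma G^4)^{1/2}\le2(th^{11})^{1/2}$. The total failure probability is at most $CK^{-2}\le1/K$. ∎

### A.9 Proof of Claim 1

Let

$$f^{(i)}(x)=\tfrac12\|x-e_1\|^2+c_i\sum_{j\ge2}x_j,$$

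with $c_1=-N(N-1)$ and $c_i=N$ for $i\ge2$. The $c_i$ sum to zero. Their average over a batch is $N$ or $N(S_B-N)/S_B$, and both have modulus greater than $1$.

Suppose $x_1^k=0$. Before thresholding, the first entry equals $\gamma_k$. At least $n-1-s\ge s$ other coordinates vanish in $x^k$, and their new entries have modulus greater than $\gamma_k$. Hence $x_1^{k+1}=0$. ∎

### A.10 Proof of Theorem 2

In stage $p$, take

$$K=\frac{Cn^2(p+2)^2}\delta,\qquad T=\frac{E_p}{16C_0\kappa s\log K},$$

and rescale with $\alpha=\sqrt{T/L}$. In the new units $T=L=1$ and $\mu=1/\kappa$, and $E_p$ becomes $E=16C_0\kappa s\log K$. The condition on $p$ reads $s\|\nabla f(x^*)\|_\infty^2\le E/\kappa$.

Write $\Delta=f(x)-f(x^*)$ and $d=\|x-x^*\|$. We show that a stage starting with $\Delta\le E$ keeps $\Delta\le2E$ and ends with $\Delta\le E/2$, with probability at least $1-1/K$. These failure probabilities sum to at most $\delta$.

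**The sublevel set.** If $x\in C_s$ and $\Delta\le2E$, then RSC at $x^*$ gives $d^2/(2\kappa)\le2E+d\sqrt{2E/\kappa}$. Hence $d^2\le16\kappa E$, which is the stated distance bound. By (1), $\|\nabla f(x)\|\le5\sqrt{n\kappa E}$. Since $\kappa^2\le s\le n$, the diameter of this set and the gradient on it are at most $K$.

**Exchanges.** Let $S=\operatorname{supp}x$ have size $s$, let $E/4<\Delta\le2E$, and put $g=\nabla f(x)$. If $g_i^2\ge\Delta/(2\kappa s)$ for some $i\in S$, then the move to $x-g_ie_i$ has barrier zero and gain at least $\Delta/(4\kappa s)$.

Otherwise, let $j\notin S$ maximize $|g_j|$. RSC and Young's inequality give

$$\Delta\le\langle g,x-x^*\rangle-\frac{d^2}{2\kappa}\le\kappa\|g_S\|^2+\kappa s^*g_j^2-\frac{d^2}{4\kappa},$$

so that

$$\kappa s^*g_j^2\ge\frac\Delta2+\frac{d^2}{4\kappa}.$$

Some $i\in S\setminus\operatorname{supp}x^*$ has $x_i^2\le2d^2/s$. For $s\ge800\kappa^2s^*$, both $x_i^2$ and $g_i^2$ are then at most $g_j^2/100$. By RSS, the exchange to $x-x_ie_i-g_je_j$ has gain at least

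$$\frac{g_j^2}2-|g_ix_i|-\frac{x_i^2}2\ge\frac{g_j^2}4\ge\frac\Delta{4\kappa s}.$$

On the first leg of its path, $f$ rises by at most $g_i^2/2+x_i^2\le33\kappa E/s$. On the second leg, $f$ is convex and hence bounded by its values at the endpoints.

In both cases the gain is at least $E/(16\kappa s)=C_0\log K$, and the barrier is at most $\beta=528C_0\kappa^2\log K$.

**Applying Theorem 1.** For $s\ge528C_0\kappa^2$ we have $\omega\le2C_0s\log K\le E/8$. Thus (H) holds with $a=f(x^*)+E/4$ and $b=f(x^*)+E$, and Theorem 1 gives the required behavior of the stage. The square of the rescaled bound on the individual gradients is

$$\frac{G^2}{LT}=16C_0\,s\log K\cdot\frac{G^2}{\mu E_p}.$$

Substituting this and $\beta$ into the bound on $k^*$ gives the stated stage length. ∎

### A.11 Proof of Theorem 3

Run one stage for each $E=2^{-p}M$ that exceeds $\varepsilon$. In that stage put $\lambda=\sqrt{40LE/s}$ and

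$$\Delta(x)=f(x)-f(x^*),\qquad\Phi(x)=\Delta(x)+\lambda(\|x\|_1-\|x^*\|_1).$$

For all $x\in C_s$,

$$\lambda(\|x^*\|_1-\|x\|_1)\le\frac\Delta2+\frac E8,\qquad\text{and hence}\qquad\Delta\le2\Phi+\frac E4.\tag{13}$$

In case 1 this follows from $\lambda\|x^*\|_1\le E/8$. In case 2 it follows from $\nabla f(x^*)=0$, RSC and

$$\lambda\sqrt{\|x^*\|_0}\,\|x-x^*\|\le\frac\mu4\|x-x^*\|^2+\frac{\lambda^2\|x^*\|_0}\mu.$$

We show that a stage starting with $\Phi\le E$ ends with $\Phi\le E/8$. By (13), it then ends with $\Delta\le E/2$. The function $\Phi$ of the next stage is a convex combination of the current $\Phi$ and $\Delta$, so it starts at a value of at most $E/2$. The induction begins because $\Phi(0)\le M$.

**Exchanges without a barrier.** On $\{x\in C_s:\Phi\le2E\}$ we have $\Delta\le5E$ and $\|x\|_1\le\|x^*\|_1+2E/\lambda\le2M^2$. Take such an $x$ with support $S$ of size $s$ and with $\Phi(x)>E/16$.

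A gradient step on $S$ shows that $\|\nabla_Sf(x)\|^2\le2L\Delta\le s\lambda^2/4$. So some $i\in S$ has $|\nabla_if(x)|\le\lambda/2$. Shrinking $|x_i|$ by any $d\le\min\{|x_i|,\lambda/(2L)\}$ then lowers $\Phi$ by at least $\lambda d/4$.

For $0<\theta\le1$, convexity and RSS give

$$\sum_{j=1}^n\big[\Phi(x+\theta(x_j^*-x_j)e_j)-\Phi(x)\big]\le-\theta\Phi(x)+\frac{L\theta^2}2\|x-x^*\|^2 .$$

Taking $\theta$ to be a large negative power of $M$, we find a move in a single coordinate $j$ that lowers $\Phi$ by at least $\Gamma=M^{-C}$. If $j\in S$, this move is an exchange. Otherwise its length is at most $M$, and we put $d_0=\min\{\lambda/(2L),\Gamma/(2LM)\}$.

- If $|x_i|\ge d_0$, shrink $|x_i|$ by $d_0$. This gains at least $\lambda d_0/4$.
- If $|x_i|<d_0$, remove $x_i$ and then make the move in coordinate $j$. The removal does not raise $\Phi$, and it changes the gain of the move by at most $Ld_0M\le\Gamma/2$.

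In every case we have an exchange that lowers $\Phi$ by at least $M^{-C}$. Its barrier is zero, because $\Phi$ is convex on each leg of the path.

**Applying Theorem 1.** Let $M'=M(1+G)$, $T=(M')^{-C_4}$ and $\eta=T/(s\lambda)$. Up to an additive constant, the penalized objective $\tilde\Phi$ satisfies $\Phi-T\le\tilde\Phi\le\Phi$ on $C_s$, and it is $(L+\lambda/\eta)$-RSS. For $\tilde\Phi$, the exchanges above have barrier at most $T$ and gain at least $M^{-C}-T$.

Rescale with $\alpha=\sqrt T$. The smoothness, diameter and gradient bounds on $\{\Phi\le2E\}$ are then at most $K=(M'/T)^C$. Take $\beta=1$, $a=E/(16T)$ and $b=E/T$. For a large absolute constant $C_4$, the gain exceeds $C_0T\log K$, and $T(\omega+1)\le E/16$. Hence $\mathcal D$ corresponds to a subset of $\{\Phi\le2E\}$, and (H) holds.

By Theorem 1, the stage takes at most $(M')^C$ iterations and ends with $\Phi\le E/16+T(\omega+1)\le E/8$, except with probability $1/K$. There are at most $2\log_2M+1$ stages, so the total failure probability is at most $\delta$. ∎
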